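# Faces and Boundary Orbits of Semi-Homogeneous Convex Cones: A Sharp Bound in Every Cohomogeneity

Claude

*Autonomous unpublished manuscript*

**Abstract.** The cohomogeneity of a proper convex cone is the codimension $k$ of the principal orbits of its automorphism group. Cones with $k\le1$ are called semi-homogeneous. Although $k$ is defined by interior points, we show that it also controls the boundary. In every dimension, the orbits in the closed cone fall into finitely many families with at most $k$ parameters each, and this is sharp on the boundary. Every face has cohomogeneity at most $k$, even under those automorphisms which extend to the whole cone. Up to automorphisms, only finitely many faces attain $k$. The cohomogeneities of a face and of its conjugate add up to at most $k$. In particular, facial reduction never leaves the class of semi-homogeneous cones. The proofs use no classification and no regularity of the boundary.

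## 1 Introduction

Let $K\subset\mathbb R^n$ be a proper convex cone. Its canonical barrier is the convex solution $F$ of $\det F''=e^{2F}$ which tends to infinity at $\partial K$. It has a positive definite Hessian and satisfies (Hildebrand, 2014b)

$$F(gx)=F(x)-\log|\det g|,\qquad g\in\operatorname{Aut}(K).\tag{1}$$

If the principal orbits of $\operatorname{Aut}(K)$ have codimension $k$, then $F$ is determined by a function of $k$ variables. For $k=1$ this function solves an ordinary differential equation (ODE). The cones with $k\le 1$ were classified in dimension three by Hildebrand (2014a) and in dimension four by Valiakhmetov et al. (2026a). Several of the resulting ODEs are derived in Valiakhmetov et al. (2026b).

Solutions of conic programs typically lie on the boundary, and a program without strictly feasible points is regularized by passing to a face (Borwein & Wolkowicz, 1981). We therefore ask how much symmetry survives there. As a hypersurface, the boundary might be expected to carry one orbit parameter fewer than the interior. The four-dimensional classification does work with open boundary orbits. But one cone in its list, the cylindrical wedge, has a curved side consisting of a whole one-parameter family of orbits. Can a semi-homogeneous cone of higher dimension have boundary families with two or more parameters? Can it have a face which is not semi-homogeneous?

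For homogeneous cones the boundary is understood through the $T$-algebras of Vinberg (1963). The triangular group has finitely many orbits in the closed cone (Ishi, 2000). Gouveia et al. (2025) prove that all faces are homogeneous and that they are finite in number up to automorphisms. Beyond this case, boundary orbits have been described for particular cones, such as the minimal and maximal invariant cones of Hermitian Lie algebras (Alldridge, 2009).

In invariant theory, the largest number of parameters in a family of orbits is called the modality. Vinberg (1986) showed that it equals the generic number of parameters when an action of a reductive group is restricted to a Borel subgroup. For general linear actions it can be arbitrarily large even if there is an open orbit (Popov, 2017, Example 2.8).

Here we show that this excess cannot occur inside a closed invariant proper cone. Both questions thus have a negative answer. The result holds for every $k$ and every connected group of automorphisms containing the homotheties. The proof shows that each point $y\in K$ falls under at least one of two cases:

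- $y$ is a critical point of a strictly positive linear functional on its orbit under the unimodular subgroup;
- $y$ lies in a proper face cut out by the spectrum of an infinitesimal automorphism.

The first case is settled by a dimension count. In the second we rescale $K$ near the face until the face becomes a retract, and then use induction. The dichotomy is modeled on Kempf & Ness (1979), the count on Pyasetskii (1975), and the rescaling on Benzécri (1960). Our limits of groups are a linear version of equivariant convergence (Fukaya & Yamaguchi, 1992).

Section 2 introduces the notation and Section 3 states the results. Section 4 proves the dichotomy, and Sections 5 and 6 treat its two cases. Section 7 deduces the statements on faces and retracts. The structural lemmas are proved in the appendix, independently of Sections 3–7.

## 2 Cohomogeneity, faces and notation

We identify $V=\mathbb R^n$ with its dual. A cone $K\subset V$ is *proper* if it is closed, convex and pointed, with nonempty interior $K^\circ$. Its dual cone is $K^*$. We write $u\preceq v$ for $v-u\in K$, and $[-x,x]=\{v:-x\preceq v\preceq x\}$. The norm on $[-x,x]$ is bounded by a fixed multiple of $\|x\|$. The Lie algebra of $\operatorname{Aut}(K)$ is $\mathfrak{aut}(K)$.

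**Definition 1 (Cohomogeneity).** A connected Lie subgroup $G\subset\operatorname{Aut}(K)$, not necessarily closed, is *admissible* if it contains the positive homotheties. If $\mathfrak g$ is its Lie algebra, we put
$$c(\mathfrak g,K)=n-\max_{x\in V}\dim\mathfrak gx,\qquad c(K)=c(\mathfrak{aut}(K),K).$$

An open orbit in $K^\circ$ is all of $K^\circ$, so $c(K)=0$ means that $K$ is homogeneous. See Valiakhmetov et al. (2026a, Appendix A.3), whose argument works in any dimension.

We write $\mathfrak g_0$ for the traceless part of $\mathfrak g$, and $\mathfrak g_x=\{X\in\mathfrak g:Xx=0\}$ for the stabilizer of a point $x$. The derived algebra is $\mathfrak g'=[\mathfrak g,\mathfrak g]$, with connected group $G'$. On any affine subspace, $\dim\mathfrak gx$ takes its maximum on an open dense set.

By (1), $\mathfrak g_x$ is skew-symmetric with respect to $F''(x)$ for $x\in K^\circ$. Also $F''(x)Xx=-X^TF'(x)$ for $X\in\mathfrak g$. Since $F'$ is a local diffeomorphism,
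$$c(\mathfrak g^T,K^*)=c(\mathfrak g,K).\tag{2}$$

**Definition 2 (Faces).** A *face* of $K$ is a convex subcone $E$ such that $0\preceq u\preceq v\in E$ implies $u\in E$. It is a proper cone in its span $W$, and $E=K\cap W$. Its *conjugate* is $E^\triangle=K^*\cap W^\perp$. We put $\mathfrak g_E=\{X\in\mathfrak g:XW\subset W\}$, with connected group $G_E$. The numbers $c(E)$ and $c(\mathfrak g_E,E)$ are computed in $W$.

The following standard facts will be used.

**Semialgebraic sets** (Bochnak et al., 1998, Chapters 2–3). Such a set has finitely many connected components, is a finite union of manifolds, and has the dimension of its Zariski closure. The singular locus of a real algebraic set $Z$ is algebraic of smaller dimension, and its complement $\operatorname{Reg}Z$ is a manifold of dimension $\dim Z$. Iterating, we split $Z$ into finitely many semialgebraic manifolds, its *strata*. These are invariant under every linear automorphism of $Z$.

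**Algebraic groups** (Borel, 1991, §§7–8 and Theorem 15.14). Let $\bar{\mathfrak g}$ be the Lie algebra of the Zariski closure of $G$. Then $[\bar{\mathfrak g},\bar{\mathfrak g}]=\mathfrak g'$, and this algebra is algebraic. Hence $G'$ and $\mathbb R_{>0}G'$ are semialgebraic, and their orbits are locally closed submanifolds. With each $X$, the algebra $\bar{\mathfrak g}$ contains the hyperbolic part $X_h$, which acts by $\operatorname{Re}\lambda$ on the generalized $\lambda$-eigenspace of $X$. Maximal $\mathbb R$-split tori of a real algebraic group are conjugate.

**Limits** (Rockafellar & Wets, 1998, Chapters 4 and 11). Closed sets converge in the sense of Painlevé and Kuratowski, and every sequence has a convergent subsequence. If closed convex cones $K_i$ converge to $K_\infty$, then $K_i^*\to K_\infty^*$, and every compact subset of $K_\infty^\circ$ lies in $K_i$ for large $i$.

## 3 The main results

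In Theorems 1 and 2, $K$ is a proper cone, $G$ is admissible, and $k=c(\mathfrak g,K)$. Put
$$K^{(j)}=\{y\in K:\dim\mathfrak gy=j\}.$$

**Theorem 1 (Orbits in the closed cone).** *For every $j$, the Zariski closure $Z_j$ of $K^{(j)}$ has dimension at most $j+k$. Hence $K$ is covered by finitely many connected $G$-invariant submanifolds of $V$, in each of which the orbits have a constant codimension not exceeding $k$.*

**Theorem 2 (Faces).**

*(a) Every face $E$ of $K$ satisfies $c(E)\le c(\mathfrak g_E,E)\le k$.*

*(b) The faces with $c(\mathfrak g_E,E)=k$ form finitely many $G$-orbits.*

*(c) If a face $E$ of $K$ is orthogonal to a face $E'$ of $K^*$, then*
$$c(E)+c(E')\le c(K).$$

A proper cone $K'\subset V'$ is a *retract* of $K$ if there are linear maps $A:V'\to V$ and $B:V\to V'$ with $AK'\subset K$, $BK\subset K'$ and $BA=I$.

**Theorem 3 (Retracts and limits).** *Every retract $K'$ of $K$ satisfies $c(K')\le c(K)$. If proper cones $K_i$ converge to a proper cone $K_\infty$, then $c(K_\infty)\le\liminf c(K_i)$.*

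For $k=0$, Theorems 1 and 2 recover the results of Ishi and of Gouveia et al. quoted above, without $T$-algebras. The statement on retracts is analogous to the theorem of Effros & Størmer (1979) on positive projections of Jordan algebras. For $k\le1$ we obtain the answer to our questions.

**Corollary 4 (Semi-homogeneous cones).** *Let $K$ be semi-homogeneous, of any dimension. The orbits in $K$ lie in finitely many families with at most one parameter. All faces and retracts of $K$ are semi-homogeneous. Up to automorphisms of $K$, only finitely many faces are not homogeneous. Of a face and its conjugate, at least one is homogeneous.*

**Example (Sharpness).** The cylindrical wedge of Valiakhmetov et al. (2026a) is the non-homogeneous cone
$$K^N_{0,1,1}=\{(x,y,z,w):x\ge0,\ 2xz\ge y^2,\ |w|\le z\}.$$
It is preserved by the maps $(x,y,z,w)\mapsto(s^2x,sy,z,w)$ and $(x,y,z,w)\mapsto(x+ty+t^2z/2,y+tz,z,w)$. The orbits of its connected automorphism group are the level sets of $w/z$, both in the interior and on the side $2xz=y^2$, $|w|<z$. By Lemma 10, a product of $k$ wedges has cohomogeneity $k$ and a $k$-parameter family of boundary orbits. Equality in Theorem 2(c) holds for the face $K_1\times\{0\}$ of any product $K_1\times K_2$ and its conjugate.

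**Example (Points outside the cone).** Let $K=\{(x,u,z):x,z\ge0,\ 2xz\ge\|u\|^2\}$ with $u\in\mathbb R^{n-2}$. Let $G$ be generated by the homotheties and the maps
$$(x,u,z)\mapsto(s^2x,su,z),\qquad(x,u,z)\mapsto(x+\langle a,u\rangle+\|a\|^2z/2,\ u+za,\ z),$$
where $s>0$ and $a\in\mathbb R^{n-2}$. Then $k=0$. On the supporting hyperplane $z=0$ the direction of $u$ is invariant, which gives $n-3$ parameters. So Theorem 1 does not extend from $K$ to $V$.

## 4 Reduction to two cases

We call $y\in K$ *balanced* if some $\xi\in(K^*)^\circ$ is orthogonal to $\mathfrak g_0y$.

For a matrix $X$, let $V_+(X)$ be the real invariant subspace belonging to the eigenvalues with nonnegative real part. It consists of those $v$ for which $e^{-tX}v$ grows at most polynomially as $t\to+\infty$. If $X\in\mathfrak g$, this property passes from $v$ to every $u$ with $0\preceq u\preceq v$. Hence $K\cap V_+(X)$ is a face. We call the faces obtained in this way *spectral*.

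**Lemma 5 (Dichotomy).** *Every $y\in K$ is balanced or lies in a spectral face different from $K$.*

*Proof.* If $\mathfrak g_0y\cap K=\{0\}$, we separate the subspace $\mathfrak g_0y$ from a compact base of $K$ and find that $y$ is balanced.

Otherwise $v=Xy\in K\setminus\{0\}$ for some $X\in\mathfrak g_0$. For $t\ge0$,
$$y=e^{-tX}y+\int_0^te^{-sX}v\,ds.$$
Both summands lie in $K$, so both are bounded. In particular $y\in V_+(X)$. Pairing with a vector in $(K^*)^\circ$ gives $\int_0^\infty\|e^{-sX}v\|\,ds<\infty$. Thus $X$ has an eigenvalue with positive real part. Being traceless, it also has one with negative real part, and $V_+(X)\ne V$. ∎

**Lemma 6 (Spectral faces).** *The spectral faces form finitely many $G$-orbits. Each spectral face $E$ satisfies $\mathfrak g=\mathfrak g'+\mathfrak g_E$.*

*Proof.* Let $\bar G$ be the connected Lie group with algebra $\bar{\mathfrak g}$. We have $V_+(X)=V_+(X_h)$, and $X_h$ lies in the Lie algebra $\mathfrak t\subset\bar{\mathfrak g}$ of a maximal split torus. Since a real algebraic group has finitely many components, these algebras form finitely many $\bar G$-conjugacy classes.

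Let $\mathfrak z$ be the centralizer of $\mathfrak t$ in $\bar{\mathfrak g}$. Since $\operatorname{ad}\mathfrak t$ is diagonalizable,
$$\bar{\mathfrak g}=\mathfrak z+[\mathfrak t,\bar{\mathfrak g}]=\mathfrak z+\mathfrak g'.$$
As $G'$ is normal in $\bar G$, every $\bar G$-conjugate of $\mathfrak t$ is therefore a $G'$-conjugate. The spaces $V_+(T)$, $T\in\mathfrak t$, are sums of weight spaces of $\mathfrak t$, so there are finitely many of them. Since $G'\subset G$, this proves the first claim.

The displayed identity also gives $\mathfrak g=\mathfrak g'+(\mathfrak z\cap\mathfrak g)$. The flows of $\mathfrak z\cap\mathfrak g$ preserve both $K$ and $V_+(X_h)$, which proves the second claim. ∎

## 5 The balanced case

A balanced point is paired with an interior point of the dual cone. Stabilizers of interior points are skew-symmetric, and there the required bound is elementary (Lemma 9). A double count transfers it to the balanced points.

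**Proposition 7 (Balanced points).** *The Zariski closure $Z$ of the set of balanced points of $K^{(j)}$ has dimension at most $j+k$.*

*Proof.* Since $K^{(0)}=\{0\}$, we may assume $j\ge1$ and $Z\neq\emptyset$. Let $y\in K^{(j)}$ be balanced, with $\xi\in(K^*)^\circ$ orthogonal to $\mathfrak g_0y$. Then $\langle\xi,y\rangle>0$, so $y\notin\mathfrak g_0y$ and $\dim\mathfrak g_0y=j-1$. It follows that $\dim\mathfrak g_0z\le j-1$ for all $z\in Z$, with equality near $y$. By Zariski density we may choose $y\in\operatorname{Reg}Z$.

Let $D\subset(K^*)^\circ$ be an open ball around $\xi$, and consider the semialgebraic set
$$\mathcal I=\{(z,\eta)\in V\times D:\ \langle\eta,Xz\rangle=0\text{ for all }X\in\mathfrak g_0\}.$$
It contains a nonempty open part of a vector bundle of rank $n-j+1$ over a neighbourhood of $y$ in $Z$. Hence
$$\dim\mathcal I\ge\dim Z+n-j+1.$$

Now project $\mathcal I$ to $D$. If $\dim\mathfrak g^T\eta=i$, the fibre $(\mathfrak g_0^T\eta)^\perp$ over $\eta$ has dimension at most $n-i+1$. By (2) and Lemma 9(a), applied to $K^*$, these points $\eta$ form a set of dimension at most $i+k$. Thus $\dim\mathcal I\le n+k+1$. Comparing the two bounds gives the claim. ∎

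## 6 The unbalanced case

To use induction on spectral faces, we must show that their stabilizers are large enough.

**Proposition 8 (Stabilizers of spectral faces).** *If a face $E$ satisfies $\mathfrak g=\mathfrak g'+\mathfrak g_E$, then $c(\mathfrak g_E,E)\le k$.*

*Proof.* Let $W$ be the span of $E$. The limit argument below only produces tangent vectors to closures of orbits. We therefore first pass to a subgroup whose relevant orbits are locally closed.

*Step 1: the subgroup.* Choose $y_0$ in the relative interior $\operatorname{ri}E$ with $\dim\mathfrak g_Ey_0$ maximal. Put
$$\mathfrak h=\mathbb RI+\mathfrak g'+\mathfrak g_{y_0},\qquad m=\dim\mathfrak g/\mathfrak h.$$
Then $\mathfrak h$ is an ideal of $\mathfrak g$, its connected group $H$ is admissible, and $c(\mathfrak h,K)\le k+m$.

By Lemma 11, $\mathfrak g_y\subset\mathfrak g_E$ for $y\in\operatorname{ri}E$. Apply Lemma 9(b) to the action of $G_E$ on $E$. It shows that $\mathfrak g_y$ is $G_E$-conjugate to $\mathfrak g_{y_0}$ for all $y$ in a neighbourhood $U\subset\operatorname{ri}E$ of $y_0$. For these $y$ we have $\mathfrak h=\mathbb RI+\mathfrak g'+\mathfrak g_y$. Hence $Hy=\mathbb R_{>0}G'y$ is a locally closed submanifold of $V$.

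*Step 2: the limit.* Fix $e\in K^\circ$, and let $h_i,K_\infty,A,B,P$ be given by Lemma 13. Apply Lemma 12 to the groups $h_iHh_i^{-1}$. We obtain an admissible group $H_\infty$ for $K_\infty$ with $c(\mathfrak h_\infty,K_\infty)\le k+m$.

The affine map $y\mapsto Ay+Pe$ is injective on $W$ and takes $y_0$ into $K_\infty^\circ$. Choose $y\in U$ such that $x=Ay+Pe$ lies in $K_\infty^\circ$ and maximizes $\dim\mathfrak h_\infty x$ on $AW+Pe$. By Lemma 9(a), the subspace
$$W_1=\{w\in W:Aw\in\mathfrak h_\infty x\}$$
has codimension at most $k+m$ in $W$.

*Step 3: return to $K$.* Let $w\in W_1$, say $Aw=Xx$ with $X\in\mathfrak h_\infty$. The curve $s\mapsto B\exp(sX)Pe$ lies in the pointed cone $E$ and equals $BPe=0$ at $s=0$. So its velocity $BXPe$ vanishes, and
$$w=BAw=BXx=BXAy.$$
For each $s$ there are $g_i\in H$ with $h_ig_ih_i^{-1}\to\exp(sX)$. Therefore
$$B\exp(sX)Ay=\lim h_i^{-1}(h_ig_ih_i^{-1})h_iy=\lim g_iy\in\operatorname{cl}(Hy).$$
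This curve passes through $y$ with velocity $w$. Since $Hy$ is locally closed, the curve lies in $Hy$ for small $s$. By Lemma 11, $w\in\mathfrak hy\cap W=\mathfrak h_Ey$. We conclude that
$$\dim\mathfrak h_Ey\ge\dim W-k-m.$$

Finally, $\mathfrak g=\mathfrak h+\mathfrak g_E$ gives $\dim\mathfrak g_E/\mathfrak h_E=m$. Since $\mathfrak g_y\subset\mathfrak h_E$, we get $\dim\mathfrak g_Ey=\dim\mathfrak h_Ey+m\ge\dim W-k$. ∎

*Proof of Theorem 1.* We use induction on $n$, the case $n=0$ being trivial. By Lemmas 5 and 6 and Proposition 7, it suffices to fix a spectral face $E\ne K$ and to cover $G(E\cap K^{(j)})$ by a semialgebraic set of dimension at most $j+k$.

Fix $i$, and let $Z$ be the Zariski closure of
$$\{y\in E:\dim\mathfrak g_Ey=i,\ \dim\mathfrak gy=j\}.$$
The restriction of $G_E$ to the span of $E$ is admissible for $E$. Proposition 8 and the induction hypothesis give $\dim Z\le i+k$.

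The set $Z$ is $G_E$-invariant, and on it the two orbit dimensions are at most $i$ and $j$. Let $M$ be the open part of a stratum of $Z$ where they equal $i$ and $j$. This is a $G_E$-invariant semialgebraic manifold, so $\mathfrak g_Ey\subset\mathfrak gy\cap T_yM$ for $y\in M$. Hence the map $G\times M\to V$, $(g,y)\mapsto gy$, has rank
$$\dim(\mathfrak gy+T_yM)\le j+(i+k)-i=j+k.$$
By Lemma 6 we have $G=G'G_E$, so the image $GM=G'M$ is semialgebraic. By Sard's theorem its dimension is at most $j+k$. Finitely many such images cover $G(E\cap K^{(j)})$. This proves $\dim Z_j\le j+k$.

For the last assertion, take in each stratum of each $Z_j$ the connected components of the open subset where $\dim\mathfrak gy=j$. ∎

## 7 Faces and retracts

*Proof of Theorem 2.* (a) The first inequality is clear. Let $W$ be the span of $E$, and let $U\subset\operatorname{ri}E$ be the open set where $\dim\mathfrak g_Ey$ is maximal. By Lemma 11, $\dim\mathfrak gy=\dim\mathfrak g_Ey+\dim\mathfrak g/\mathfrak g_E$ has a constant value $j$ on $U$. By the same lemma, the map $G\times U\to K^{(j)}$ has constant rank
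$$\dim(\mathfrak gy+W)=j+c(\mathfrak g_E,E).$$
Theorem 1 bounds this rank by $j+k$.

(b) Suppose $c(\mathfrak g_E,E)=k$, and put $Z=Z_j$ with $j$ as in (a). Then $\dim Z=j+k$, and $GU$ is not contained in the singular locus of $Z$. This locus is $G$-invariant. After shrinking $U$, the set $GU$ is therefore open in $\operatorname{Reg}Z$.

We recover $E$ from the lines contained in $Z$. For $z\in Z$ put
$$W(z)=\{v\in V:z+\mathbb Rv\subset Z\}.$$
Let $y\in U$. Since $Z$ contains $U$, it contains $W$, so $W\subset W(y)$. Conversely, if $v\in W(y)$, then $y\pm\varepsilon v\in GU\subset K$ for small $\varepsilon$, so $v\in W$. Thus $W(gy)=gW$ for all $g\in G$.

Consider the points $z\in\operatorname{Reg}Z$ at which $W(z)$ is a $d$-dimensional linear subspace with $\mathfrak gz+W(z)=T_zZ$. Let $\Omega_{j,d}$ be the interior of this set in $\operatorname{Reg}Z$. It is semialgebraic, depends only on $j$ and $d$, and contains $GU$ when $d=\dim W$.

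Let $z\in\Omega_{j,d}$. Since $Z$ is algebraic and invariant under homotheties, $z\in W(z)$, and so $W(z)\subset Z$. The map $G\times W(z)\to Z$ is a submersion at $(I,z)$. Hence every nearby $z'\in\Omega_{j,d}$ lies in a subspace $gW(z)\subset Z$. Then $gW(z)\subset W(z')$, and equality holds by dimension. So the $G$-orbit of $W(z)$ is constant on each of the finitely many components of $\Omega_{j,d}$. As $E=K\cap W$, this proves (b).

(c) Since $E'$ is a face of $E^\triangle$, by (a) we may assume $E'=E^\triangle$. In the notation of Lemma 13, the maps
$$(w,q)\mapsto Aw+Pq,\qquad v\mapsto(Bv,Qv)$$
make $E\times C$ a retract of $K_\infty$. The first takes $(y_0,\pi e)\in E\times C$ into $K_\infty^\circ$. By (2) and Lemmas 10 and 12,
$$c(E)+c(E^\triangle)=c(E)+c(C)=c(E\times C)\le c(K_\infty)\le c(K).\qquad∎$$

*Proof of Theorem 3.* Let $E$ be the smallest face of $K$ containing $AK'$. Then $K'$ is a retract of $E$, and $AK'$ meets $\operatorname{ri}E$. Lemma 10 and Theorem 2(a) give $c(K')\le c(E)\le c(K)$. The statement on limits follows from Lemma 12. ∎

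## 8 Conclusion

We have shown that the number of orbit parameters in the interior of a proper convex cone bounds the corresponding number on the boundary, on every face and on every retract. For conic programs over a semi-homogeneous cone, facial reduction therefore leads to a cone whose canonical barrier is again explicit or given by an ODE. Up to isomorphism, only finitely many faces require an ODE.

Theorem 2(c) suggests that the complementary pairs $(y,\xi)\in K\times K^*$, $\langle\xi,y\rangle=0$, also depend on at most $k$ parameters modulo $G$. We leave this question open.

## A Structural lemmas

### A.1 Orbits in the interior

The first lemma is an infinitesimal form of the slice theorem for isometric actions. We prove it because $G$ need not be closed.

**Lemma 9 (Interior families).** *Let $G$ be admissible for $K$, and $k=c(\mathfrak g,K)$.*

*(a) Let $Y\subset K^\circ$ be a submanifold on which $\dim\mathfrak gx$ is constant. Then $T_xY\cap\mathfrak gx$ has codimension at most $k$ in $T_xY$ for every $x\in Y$. In particular, $\dim Y\le\dim\mathfrak gx+k$.*

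*(b) If $x\in K^\circ$ and $\dim\mathfrak gx=n-k$, the stabilizer algebras of all nearby points are $G$-conjugate to $\mathfrak g_x$.*

*Proof.* (a) We use the inner product $F''(x)$. The algebra $\mathfrak g_x$ is skew-symmetric and preserves $\mathfrak gx$, so it preserves $N=(\mathfrak gx)^\perp$. Let $T$ be the orthogonal projection of $T_xY$ to $N$. We must show $\dim T\le k$.

The stabilizers form a vector bundle over $Y$. Given $v\in T_xY$ and $X\in\mathfrak g_x$, choose a curve $x(\tau)$ in $Y$ through $x$ with velocity $v$, and a smooth $X(\tau)\in\mathfrak g_{x(\tau)}$ with $X(0)=X$. Differentiating $X(\tau)x(\tau)=0$ gives $Xv\in\mathfrak gx$. Hence $\mathfrak g_xT=0$. By skew-symmetry, $\mathfrak g_xN$ is orthogonal to $T$.

The set $G(x+N)$ contains a neighbourhood of $x$, so some $\nu\in N$ has $\dim\mathfrak g(x+\nu)=n-k$. The stabilizer of $x+\nu$ contains $\mathfrak g_x\cap\mathfrak g_\nu$. Therefore
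$$n-k\le\dim\mathfrak gx+\dim\mathfrak g_x\nu\le\dim\mathfrak gx+\dim N-\dim T=n-\dim T.$$

(b) Take for $Y$ a small neighbourhood of $x$. Then $T=N$, so $\mathfrak g_x\subset\mathfrak g_{x+\nu}$ for all $\nu\in N$. For small $\nu$ the dimensions agree, and equality holds. The orbits of these points $x+\nu$ cover a neighbourhood of $x$. ∎

**Lemma 10 (Products and interior retracts).** *For proper cones, $\mathfrak{aut}(K_1\times K_2)=\mathfrak{aut}(K_1)\oplus\mathfrak{aut}(K_2)$, and hence $c(K_1\times K_2)=c(K_1)+c(K_2)$. If $K'$ is a retract of $K$ and $AK'$ meets $K^\circ$, then $c(K')\le c(K)$.*

*Proof.* Let $X\in\mathfrak{aut}(K_1\times K_2)$ and $v\in K_1$. The second component of $e^{tX}(v,0)$ lies in the pointed cone $K_2$ and vanishes at $t=0$, so its derivative there is zero. The same holds with the factors exchanged. Thus $X$ is block diagonal.

For the second claim let $X\in\mathfrak{aut}(K)$. For every real $t$, the map
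$$e^{tBXA}=\lim_{m\to\infty}(Be^{tX/m}A)^m$$
takes $K'$ into itself. So $BXA\in\mathfrak{aut}(K')$.

Choose a nonempty open subset $Y$ of $AV'\cap K^\circ$ on which the orbit dimension is constant, and a point $Ax'\in Y$. By Lemma 9(a), the vectors $v\in V'$ with $Av=XAx'$ for some $X\in\mathfrak{aut}(K)$ form a subspace of codimension at most $c(K)$. Each of them satisfies $v=BXAx'\in\mathfrak{aut}(K')x'$. ∎

### A.2 The stabilizer of a face

**Lemma 11 (Tangency implies invariance).** *Let $E$ be a face with span $W$, and let $y\in\operatorname{ri}E$. If $X\in\mathfrak{aut}(K)$ and $Xy\in W$, then $XW\subset W$. Consequently $\mathfrak g_y\subset\mathfrak g_E$ and $\mathfrak gy\cap W=\mathfrak g_Ey$.*

*Proof.* Choose $\lambda$ with $\lambda y-Xy\in E$. The derivative of $e^{t(X-\lambda I)}y$ lies in $-K$. Hence $0\preceq e^{t(X-\lambda I)}y\preceq y$ for $t\ge0$, and $e^{tX}y\in E$. The face $e^{tX}E$ thus has a relative interior point in $E$, and so is contained in $E$. Differentiate at $t=0$. ∎

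### A.3 Limits of cones

The limit of the Lie algebras alone may have smaller orbits. We therefore take the limit of the groups, and control it by a subspace of dimension at most $k+1$ which meets every interior orbit.

**Lemma 12 (Semicontinuity).** *Let proper cones $K_i$ converge to a proper cone $K_\infty$. Let $G_i$ be admissible for $K_i$ with $c(\mathfrak g_i,K_i)\le k$. After passing to a subsequence, there is an admissible group $G_\infty$ for $K_\infty$ with $c(\mathfrak g_\infty,K_\infty)\le k$, each element of which is a limit of elements $g_i\in G_i$.*

*Proof.* Replacing $G_i$ by its closure does not increase the cohomogeneity or change the set of limits. So let $G_i$ be closed. Pass to a subsequence along which the $G_i$ converge as closed subsets of $GL(V)$. The limit $\Gamma$ is a closed subgroup of $\operatorname{Aut}(K_\infty)$ containing the positive homotheties. Let $G_\infty$ be its identity component.

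Fix $\xi\in(K_\infty^*)^\circ$. By (2) we can choose $\xi_i\to\xi$ with $\dim\mathfrak g_i^T\xi_i\ge n-k$. The subspaces
$$S_i=\{v:\langle\xi_i,Xv\rangle=0\text{ for all traceless }X\in\mathfrak g_i\}$$
have dimension at most $k+1$. We may assume that they converge to a subspace $S$, again of dimension at most $k+1$.

Let $x\in K_\infty^\circ$. For some $r>0$ and all large $i$, the closed balls of radius $r$ around $x$ and $\xi_i$ lie in $K_i$ and $K_i^*$, respectively. For $g\in G_i$ and $\|v\|\le r$ this gives
$$r\|g(x\pm v)\|\le\langle\xi_i,g(x\pm v)\rangle.$$
Adding the two inequalities, we obtain $r^2\|g\|\le\langle\xi_i,gx\rangle$.

Hence $g\mapsto\langle\xi_i,gx\rangle$ attains its minimum on $G_i\cap SL(V)$ at some $g_i$, and $\|g_i\|\le r^{-2}\langle\xi_i,x\rangle$. The first-order condition says that $g_ix\in S_i$. A limit point $g$ of the $g_i$ has determinant one, lies in $\Gamma$, and satisfies $gx\in S$.

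So the map $\Gamma\times(S\cap K_\infty^\circ)\to K_\infty^\circ$ is surjective. By Sard's theorem it is a submersion somewhere, that is, $\mathfrak g_\infty s+S=V$ for some $s\in S\cap K_\infty^\circ$. Both summands contain $s\ne0$. Therefore $\dim\mathfrak g_\infty s\ge n-k$. ∎

### A.4 Rescaling at a face

Let $E$ be a face with span $W$. Let $W'$ be the span of $E^\triangle$, let $\pi$ be the orthogonal projection onto $W'$, and let $C$ be the dual cone of $E^\triangle$ inside $W'$. Note that $\pi K\subset C$ and $\pi W=0$.

**Lemma 13 (Rescaling).** *Fix $y_0\in\operatorname{ri}E$ and $e\in K^\circ$. There are $t_i\downarrow0$ and $h_i\in GL(V)$ such that $h_iK$ converges to a proper cone $K_\infty$ and the limits*
$$A=\lim h_i|_W,\qquad B=\lim h_i^{-1},\qquad P=\lim t_ih_i,\qquad Q=\lim t_i^{-1}\pi h_i^{-1}$$
*exist. They have the following properties.*

*(i) The sets $AE$, $PK$ and $PC$ lie in $K_\infty$. Moreover, $BK_\infty\subset E$ and $QK_\infty\subset C$.*

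*(ii) $BA=I_W$, $BP=0$, $QA=0$, $QP=\pi$ and $P\pi=P$.*

*(iii) $Ay_0+Pe\in K_\infty^\circ$.*

*Proof.* Take any sequence $t_i\downarrow0$ and put $x_i=y_0+t_ie$. The order interval $[-x_i,x_i]$ is a centrally symmetric convex body. Let $D$ be the closed unit ball. By John's theorem there is $h_i\in GL(V)$ with
$$D\subset h_i[-x_i,x_i]\subset\sqrt n\,D.$$
We pass to subsequences freely. Then $h_iK\to K_\infty$ and $h_ix_i\to u$. Since $h_ix_i+D\subset h_iK$, we have $u\in K_\infty^\circ$.

Suppose $\pm v\in K_\infty$. For each $\lambda>0$ the points $u\pm\lambda v$ are interior, so $h_ix_i\pm\lambda v\in h_iK$ for large $i$. This gives $\lambda\|v\|\le\sqrt n$. Hence $v=0$, and $K_\infty$ is proper.

The four sequences of maps are bounded:

- $h_i$ maps $[-y_0,y_0]$, a neighbourhood of zero in $W$, into $\sqrt n\,D$.
- $h_i^{-1}$ maps $D$ into $[-x_i,x_i]\subset[-x_1,x_1]$.
- $t_ih_i$ maps $[-e,e]$ into $\sqrt n\,D$.
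- For $v\in D$ and $\ell\in E^\triangle$ we have $|\langle\ell,h_i^{-1}v\rangle|\le\langle\ell,x_i\rangle=t_i\langle\ell,e\rangle$.

So we may assume that the four limits exist. Then $u=Ay_0+Pe$, which is (iii). Also $BD\subset[-y_0,y_0]\subset W$. Passing to the limit gives $AE\subset K_\infty$, $PK\subset K_\infty$, $BK_\infty\subset K\cap W=E$, $QK_\infty\subset C$, and the first four identities in (ii).

Since $h_i|_W$ is bounded, $PW=0$. Hence $P$ maps $\operatorname{cl}(K+W)$ into $K_\infty$. The cone $\operatorname{cl}(K+W)$ is the dual of $E^\triangle$ in $V$, so it equals $C+(W')^\perp$. Thus $PC\subset K_\infty$. As $K_\infty$ is pointed, $P$ vanishes on $(W')^\perp$, which means $P\pi=P$. ∎
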